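# Improving the Worst-Case Dual Bound for Concave Box-Constrained Quadratic Programs Takes exp(Θ(n²)) Objective-Independent Redundant Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lagrangian dual bound for minimizing a quadratic function over a box in $\mathbb R^n$ can be strengthened by redundant quadratic constraints. We determine how many are needed for concave objectives, if the constraints do not depend on the objective and use no additional variables. With the $n$ quadratic box constraints, Nesterov's theorem limits the duality gap to $\pi/2-1$ times the range of the objective. We prove that no smaller set of constraints gives this guarantee, and that every fixed positive guarantee below $\pi/2-1$ takes $\exp(\Theta(n^2))$ constraints. The transition is sharp: $\exp(o(n^2))$ constraints give no asymptotic improvement, whereas $\exp(cn^2)$ constraints give one for every $c>0$. The lower bound is derived from Talagrand's transportation inequality.

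**AMS subject classification:** 90C20, 90C22, 90C26, 52A27

**Key words:** Nonconvex quadratic programming, Lagrangian relaxation, Redundant constraints, Duality gap, Cut polytope

## 1. Introduction

We study the box-constrained quadratic program

$$
\text{(BQ)}\qquad\begin{array}{ll}\text{global minimize}& q(x)\\ \text{subject to}& x\in B:=[-1,1]^n,\end{array}
$$

where $q$ is a polynomial of degree at most two. Every full-dimensional box, such as a partition set of a branch-and-bound method, can be brought to this form by an affine map.

A polynomial $g$ of degree at most two is called *valid* if $g\ge0$ on $B$. Following Shor [17], one can add the redundant constraints $g\geq 0$, for $g$ in a family $F$ of valid polynomials, and compute the Lagrangian dual bound $\Psi_F(q)$ of the extended program.

Nowak [16] asks whether such constraints can close the duality gap. He notes that a single one does, but it contains the unknown optimal value [16, Lemma 5]. For (BQ) he uses the family
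$$F_0:=\{1-x_i^2:\ 1\le i\le n\},$$
which serves all objectives at once, and gives a condition for a zero gap [16, Section 6.1]. We ask how much can be gained from other families that are fixed in advance.

Let $q_{\min}$ and $q_{\max}$ be the extreme values of $q$ on $B$, and put
$$
\operatorname{gap}(F):=\sup_{q\text{ concave, nonconstant}}\frac{q_{\min}-\Psi_F(q)}{q_{\max}-q_{\min}},\qquad
m(n,\rho):=\min\{|F|:\operatorname{gap}(F)\le\rho\}.
$$
Nesterov's theorem [15] gives $\operatorname{gap}(F_0)\le\rho_0:=\pi/2-1$. An example going back to Grothendieck shows that this is asymptotically tight for $F_0$ (see [1]). We prove that $m(n,\rho)=n$ for $\rho_0\le\rho<1$, and that
$$
\exp(c\,\varepsilon^{9}n^2)\ \le\ m(n,\rho_0-\varepsilon)\ \le\ \exp(C\varepsilon^{1/7}n^2)\tag{1}
$$
for $0<\varepsilon\le1/2$ and $n\ge n_0(\varepsilon)$, where $c,C>0$ are absolute constants.

The closest result we know for arbitrary cuts in (BQ) is due to Zhang and Wang [20]. They show that any $m$ valid cuts leave an absolute gap $\Omega(n/(m+1)^2)$ on some normalized submodular instance. For relaxations with additional variables there are size lower bounds for the cut polytope [12] and for constraint satisfaction problems [10], and degree lower bounds for Gaussian objectives [8]. These concern a different resource and cannot give (1), because a linear program with one variable for each of the $2^n$ vertices of $B$ solves all concave instances exactly. Closest in spirit is the superexponential bound of Aubrun and Szarek [2] on the number of entanglement witnesses, which concerns another convex body and rests on Dvoretzky's theorem. We are not aware of an earlier superexponential lower bound for improving Nesterov's constant.

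Section 2 describes the dual bound and treats $F_0$. Section 3 gives conditions under which a matrix lies in a slightly enlarged cut polytope. In Section 4 they are used to prove the lower bound, which we extend to all sparse and all low-rank constraints and to Gaussian objectives. Section 5 contains the upper bounds, and Section 6 some open questions.

## 2. Lagrangian Relaxation

### 2.1. NOTATION

We write $|x|$ for the Euclidean or Hilbert norm. The spectral, Frobenius and nuclear norms of a matrix are $\|A\|$, $\|A\|_F$ and $\|A\|_*$, and $\langle A,X\rangle:=\operatorname{tr}A^TX$. The entrywise product and powers are $A\circ X$ and $A^{\circ j}$. The matrix $A^{\rm off}$ is $A$ with its diagonal set to zero, and $A_U$ is $A$ with all entries outside $U\times U$ set to zero. We put
$$\nu(Q):=\max\{z^TQz:\ z_i=\pm1\text{ for all }i\}.$$

A *correlation matrix* is a matrix $Z\succeq0$ with unit diagonal. For such $Z$ and $\xi\sim N(0,Z)$, Grothendieck's identity reads
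$$\mathbb E[\operatorname{sign}\xi_i\operatorname{sign}\xi_j]=\tfrac2\pi\arcsin Z_{ij}.\tag{2}$$
The Taylor coefficients of arcsin are nonnegative and $Z^{\circ j}\succeq0$. Hence, as in [15],
$$\langle Q,Z\rangle+\tfrac16\langle Q,Z^{\circ3}\rangle\le\tfrac\pi2\,\nu(Q)\qquad\text{for all }Q\succeq0.\tag{3}$$

We also use that the unit ball of a $d$-dimensional normed space contains a $\theta$-net with at most $(3/\theta)^d$ points, for $0<\theta\le1$.

### 2.2. THE DUAL BOUND

The linear constraints $1\pm x_i\ge0$ are always present and are not counted in $|F|$. Thus $\Psi_F(q)$ is the supremum of all $t$ such that
$$q-t=p+\ell+h,\tag{4}$$
where $p\ge0$ on $\mathbb R^n$, $\ell$ is a nonnegative combination of the functions $1\pm x_i$, and $h$ is a finite nonnegative combination of members of $F$.

For $g(x)=g(0)+b^Tx+x^TGx$ with $G$ symmetric, and for $Z=\begin{pmatrix}1&x^T\\x&X\end{pmatrix}$, put
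$$g[Z]:=g(0)+b^Tx+\langle G,X\rangle .$$
We call $Z$ *feasible for $F$* if $Z\succeq0$, $x\in B$ and $g[Z]\ge0$ for all $g\in F$. Weak duality gives
$$\Psi_F(q)\le\inf\{q[Z]:Z\text{ feasible for }F\}.\tag{5}$$
For finite $F$ equality holds. Indeed, we may assume $0\notin F$, and then the moment matrix of the uniform distribution on $B$ is a Slater point.

### 2.3. THE QUADRATIC BOX CONSTRAINTS

LEMMA 1. *Let $F\supset F_0$ be finite. Assume that $\langle Q,I+Z^{\rm off}\rangle\le(1+\rho)\nu(Q)$ for all $Q\succeq0$ of order $n+1$ and all $Z$ feasible for $F$. Then $\operatorname{gap}(F)\le\rho$.*

*Proof.* Let $q$ be concave with maximizer $\bar x$ on $B$. Then $\partial_iq(\bar x)=\lambda_i\bar x_i$, where $\lambda_i\ge0$, and $\lambda_i=0$ unless $|\bar x_i|=1$. Therefore
$$q_{\max}-q(x)=-\tfrac12(x-\bar x)^T\nabla^2q\,(x-\bar x)+\sum_i\tfrac{\lambda_i}2(x_i-\bar x_i)^2+\sum_i\tfrac{\lambda_i}2(1-x_i^2).$$
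The first two terms add up to $z^TQz$ with $z=(1,x)$ and $Q\succeq0$. Since $q$ attains its minimum at a vertex, $\nu(Q)=q_{\max}-q_{\min}$.

A feasible $Z$ has diagonal entries at most one, and the coefficients of $x_i^2$ in $q$ are nonpositive. Hence
$$q[Z]\ge q[I+Z^{\rm off}]=q_{\max}-\langle Q,I+Z^{\rm off}\rangle\ge q_{\min}-\rho(q_{\max}-q_{\min}).$$
Equality in (5) gives the assertion. □

PROPOSITION 1. *We have $\operatorname{gap}(F_0)\le\rho_0$, and $m(n,\rho)=n$ for $\rho_0\le\rho<1$.*

*Proof.* If $Z$ is feasible for $F_0$, then $I+Z^{\rm off}$ is a correlation matrix. So the first claim follows from (3) and Lemma 1.

Now let $\operatorname{gap}(F)<1$. For each $i$, the objective $-x_i^2$ has a representation (4) with $t>-2$. Let $P_i\succeq0$ be the matrix of the quadratic part of $p$. Averaging (4) over the vertices of $B$ gives $\operatorname{tr}P_i\le-1-t<1$.

The quadratic part of $-h$ has diagonal $e_i+\operatorname{diag}P_i$. These $n$ vectors form a strictly diagonally dominant matrix, so they are linearly independent. They lie in the span of the diagonals of the quadratic parts of the members of $F$. Hence $|F|\ge n$. □

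## 3. Matrices Close to the Cut Polytope

We use the cut polytope in the form
$$\mathcal C:=\operatorname{conv}\{(xx^T)^{\rm off}:x\in\{\pm1\}^n\}.$$
By multilinearity it contains $(xx^T)^{\rm off}$ for every $x\in B$, and in particular $0$. Let $g$ be valid with quadratic part $x^TGx$. Averaging $g(x)$ and $g(-x)$ shows that
$$g(0)+\langle G,I+Y\rangle\ge0\qquad\text{for all }Y\in\mathcal C.\tag{6}$$

The first lemma uses Krivine's device [11] of inverting (2).

LEMMA 2. *Every symmetric matrix $E$ with zero diagonal and $\|E\|\le1/2$ belongs to $\mathcal C$.*

*Proof.* Let $S_{ij}:=\sin(\pi E_{ij}/2)$. Since $\|E^{\circ j}\|\le\|E\|^j$, we have $\|S\|\le\sinh(\pi/4)<1$. Thus $I+S$ is a correlation matrix. Apply (2) to it. □

The next lemma allows large eigenvalues as well as a kernel.

LEMMA 3. *Let $0<\eta\le1\le K$. Let $v_1,\dots,v_n$ be vectors in a Hilbert space whose Gram matrix $M$ satisfies $\|M\|\le K$. Assume that there are orthonormal vectors $u_1,\dots,u_n$ with*
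$$|v_i-u_i|\le\delta:=\frac{\eta}{8\sqrt{\ln(384K/\eta)}}\qquad\text{for all }i.$$
*Then $M^{\rm off}\in(1+\eta)\mathcal C$.*

*Proof.* We may assume that the space is $\mathbb R^d$ and $u_i=e_i$. Let $\sigma$ be uniform on $\{\pm1\}^d$ and put $\xi_i:=v_i^T\sigma$, so that $\mathbb E\xi\xi^T=M$. Let $T:=1+\eta/4$. Since $\xi_i=\sigma_i+(v_i-u_i)^T\sigma$, Hoeffding's inequality gives
$$\mathbb P(\xi_i>T)\le\beta:=\exp\Big(-\frac{\eta^2}{32\delta^2}\Big)=\Big(\frac\eta{384K}\Big)^2.$$
Write $\xi=y+w$, where $w_i:=(\xi_i-T)_+-(-\xi_i-T)_+$. Then $y/T\in B$ and $\mathbb Ew=0$.

We bound the covariance of $w$ by the argument behind the convex Poincaré inequality [3, Chapter 3]. For $a\ge0$ the function $f(\sigma):=\sum_ia_i(\xi_i-T)_+$ is convex on $\mathbb R^d$. It has the subgradient $f'(\sigma)=\sum_{i:\,\xi_i>T}a_iv_i$, and
$$\mathbb E|f'|^2\le K\sum_ia_i^2\,\mathbb P(\xi_i>T)\le K\beta|a|^2 .$$
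Let $\sigma^j$ be $\sigma$ with the $j$th sign changed. By convexity, $f(\sigma)-f(\sigma^j)\le2|f'_j(\sigma)|$. So the Efron–Stein inequality yields
$$\operatorname{Var}f\le\tfrac12\sum_j\mathbb E\big(f(\sigma)-f(\sigma^j)\big)_+^2\le2K\beta|a|^2.$$
The same holds with $-\xi$ in place of $\xi$. Splitting an arbitrary unit vector $a$ into its positive and negative parts, we get
$$\big(\mathbb E(a^Tw)^2\big)^{1/2}\le2\sqrt{2K\beta}\,(|a_+|+|a_-|)\le4\sqrt{K\beta}.$$

As $\mathbb E(a^T\xi)^2\le K$, the matrix $\Delta:=M-\mathbb Eyy^T$ satisfies
$$\|\Delta\|\le8K\sqrt\beta+16K\beta\le24K\sqrt\beta=\eta/16 .$$
Hence $\|\Delta^{\rm off}\|\le\eta/8$, and $\Delta^{\rm off}\in(\eta/4)\mathcal C$ by Lemma 2. Finally, $(\mathbb Eyy^T)^{\rm off}\in T^2\mathcal C$ and $T^2+\eta/4\le1+\eta$. □

Lemma 3 needs a bound for every $i$, whereas Section 4 provides only a bound on average. The following lemma removes the exceptional indices.

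LEMMA 4. *Let $0<\tau\le1/2$ and let $1\le k\le n$ be an integer. Let $v_1,\dots,v_n$ be vectors in a Hilbert space $\mathcal H$. Assume that every principal submatrix of order at most $k$ of their Gram matrix is within spectral distance $\tau$ of the identity. Assume also that*
$$\sum_i|v_i-u_i'|^2<k\tau^2$$
*for some orthonormal $u_1',\dots,u_n'\in\mathcal H$. Then there are orthonormal $u_1,\dots,u_n\in\mathcal H\oplus\mathcal H$ with $|(v_i,0)-u_i|\le5\tau$ for all $i$.*

*Proof.* The set $S:=\{i:|v_i-u_i'|>\tau\}$ has at most $k-1$ elements. Let $A$ be the Gram matrix of $(v_i)_{i\in S}$, let $V$ be their span, and let $P$ be the orthogonal projection onto $V$.

For $i\in S$ put $u_i:=\big(\sum_{j\in S}(A^{-1/2})_{ij}v_j,\,0\big)$. These vectors form an orthonormal basis of $V\oplus0$, and
$$|(v_i,0)-u_i|^2=\big((A^{1/2}-I)^2\big)_{ii}\le\tau^2.$$

For $i\notin S$ put $u_i:=((I-P)u_i',\,Pu_i')$. These vectors are orthonormal and orthogonal to $V\oplus0$. The assumption on the submatrix indexed by $S\cup\{i\}$ shows that $b:=(\langle v_i,v_j\rangle)_{j\in S}$ has norm at most $\tau$. Thus $|Pv_i|^2=b^TA^{-1}b\le2\tau^2$, and so $|Pu_i'|\le(1+\sqrt2)\tau$. It follows that
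$$|(v_i,0)-u_i|\le|v_i-u_i'|+\sqrt2\,|Pu_i'|\le(3+\sqrt2)\tau\le5\tau.\qquad□$$

## 4. The Lower Bound

### 4.1. A RANDOM POINT OF THE RELAXATION

Let $\Gamma$ be an $n\times r$ matrix with independent standard Gaussian entries. We use three known results.

**(G1)** [6, Theorem II.13] If $r\le n$, then with probability at least $1-2e^{-u^2/2}$ all singular values of $\Gamma$ lie within $\sqrt r+u$ of $\sqrt n$.

**(G2)** The Chevet–Gordon inequality [9] gives $\mathbb E\max_{x\in B}|\Gamma^Tx|\le n\sqrt{2/\pi}+\sqrt{nr}$. This maximum is a $\sqrt n$-Lipschitz function of $\Gamma$, so it exceeds its mean by $u$ with probability at most $e^{-u^2/(2n)}$ [3].

**(G3)** Talagrand's transportation inequality [18] gives the following. If $\mathcal E$ is an event of positive probability determined by $\Gamma$, there is a pair of random matrices $(\Gamma_1,\Gamma_2)$ such that $\Gamma_1$ has the law of $\Gamma$ conditioned on $\mathcal E$, $\Gamma_2$ has the law of $\Gamma$, and
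$$\mathbb E\|\Gamma_1-\Gamma_2\|_F^2\le2\ln(1/\mathbb P(\mathcal E)).$$

Fix $0<\eta\le1/10$. Define $K$, $\tau$, $\kappa\in(0,1)$ and $\gamma$ by
$$K=\frac9{\eta^2},\qquad\tau=\frac\eta{40\sqrt{\ln(384K/\eta)}},\qquad\kappa\ln\frac e\kappa=\frac{\tau^2\eta^2}{144},\qquad\gamma=\frac{\kappa\tau^2\eta^2}4 .$$
Then $\gamma$ is of order $\eta^8/\ln^3(1/\eta)$. In particular $\gamma\ge c_0\eta^9$ for an absolute constant $c_0>0$.

Let $n\ge2/\kappa$, $r:=\lceil\eta^2n\rceil$ and $k:=\lfloor\kappa n\rfloor$. Put
$$W:=\frac1r\Gamma\Gamma^T,\qquad X:=I+\frac{W^{\rm off}}{1+\eta},\qquad Z:=\begin{pmatrix}1&0\\0&X\end{pmatrix}.$$
Gram matrices of random vectors are the classical source of gaps for $F_0$ (see [1, 14]). We will show that they also survive a very large number of further constraints.

Let $\mathcal G$ be the event that

* (a) $\|W\|\le K$, and
* (b) every principal submatrix of $W$ of order at most $k$ is within spectral distance $\tau$ of the identity.

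LEMMA 5. *We have $\mathbb P(\mathcal G)\to1$ as $n\to\infty$. On $\mathcal G$ we have $X\succeq W/(1+\eta)$, and hence $Z\succeq0$.*

*Proof.* By (G1), $\|\Gamma\|\le3\sqrt n$ with probability tending to one, which gives (a).

For (b), apply (G1) with $u=\tau\sqrt r/6$ to the transpose of any $k$ rows of $\Gamma$. Since $\sqrt k\le\tau\sqrt r/6$, the singular values lie in $[(1-\tau/3)\sqrt r,(1+\tau/3)\sqrt r]$, except with probability $2\exp(-\tau^2\eta^2n/72)$. There are at most $(en/k)^k\le\exp(\tau^2\eta^2n/144)$ sets of $k$ rows, so a union bound gives (b).

Finally, (b) implies $W_{ii}\le1+\eta$, so $X-W/(1+\eta)$ is a nonnegative diagonal matrix. □

### 4.2. THE MAIN THEOREM

The event $\mathcal G$ does not depend on the redundant constraints. On it, each single constraint is violated with extremely small probability. The proof applies a transportation inequality to a conditioned measure, an idea due to Marton [13]. The additional observation is that the rows of the unconditioned matrix, regarded as random variables, form an orthonormal system.

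THEOREM 1. *For every valid $g$,*
$$\mathbb P\big(\mathcal G\text{ holds and }g[Z]<0\big)\le\exp(-\gamma n^2).$$

*Proof.* Call this event $\mathcal E$ and suppose that $\mathbb P(\mathcal E)>\exp(-\gamma n^2)$. Take $(\Gamma_1,\Gamma_2)$ from (G3). Let $\mathcal H$ be the Hilbert space of square integrable $\mathbb R^r$-valued random variables, with inner product $\mathbb E\,v^Tu$. Let $v_i,u_i'\in\mathcal H$ be the $i$th rows of $\Gamma_1/\sqrt r$ and $\Gamma_2/\sqrt r$.

The $u_i'$ are orthonormal in $\mathcal H$, and the Gram matrix of the $v_i$ is $M:=\mathbb E[W\mid\mathcal E]$. Conditions (a) and (b) are convex and hold on $\mathcal E$, so $M$ satisfies them. Moreover, since $k\ge\kappa n/2$,
$$\sum_i|v_i-u_i'|^2<\frac{2\gamma n^2}r\le\frac{\kappa\tau^2n}2\le k\tau^2 .$$
Lemma 4 gives an orthonormal system within distance $5\tau=\delta$ of the vectors $(v_i,0)$. Lemma 3 then gives $M^{\rm off}/(1+\eta)\in\mathcal C$. By (6),
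$$\mathbb E\big[g[Z]\bigm|\mathcal E\big]=g(0)+\Big\langle G,\ I+\frac{M^{\rm off}}{1+\eta}\Big\rangle\ge0 .$$
This is impossible, because $g[Z]<0$ on $\mathcal E$. □

### 4.3. CONSEQUENCES FOR THE DUALITY GAP

THEOREM 2. *There is an absolute constant $c>0$ with the following property. If $0<\varepsilon\le1/2$ and $n\ge n_0(\varepsilon)$, then every family $F$ of at most $\exp(c\,\varepsilon^9n^2)$ valid polynomials has $\operatorname{gap}(F)>\rho_0-\varepsilon$.*

*Proof.* Let $\eta:=\varepsilon/13$ and $c:=c_0/(2\cdot13^9)$, so that $|F|\le\exp(\gamma n^2/2)$. By Lemma 5 and Theorem 1, with probability tending to one uniformly in $F$, the event $\mathcal G$ holds and $Z$ is feasible for $F$.

Consider the concave objective $q(x):=-|\Gamma^Tx|^2=-r\,x^TWx$, for which $q_{\max}=0$. By (G2), with probability tending to one,
$$-q_{\min}\le\big(\sqrt{2/\pi}+2\eta\big)^2n^2.$$
Fix an outcome with all these properties. Since $W$ has rank at most $r$, (5) and Lemma 5 give
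$$-\Psi_F(q)\ge r\langle W,X\rangle\ge\frac{r\|W\|_F^2}{1+\eta}\ge\frac{(\operatorname{tr}W)^2}{1+\eta}\ge\frac{(1-\tau)^2n^2}{1+\eta}.$$
Using $\tau\le\eta/2$, we obtain
$$\frac{\Psi_F(q)}{q_{\min}}\ge\frac\pi2\cdot\frac{1-\eta}{(1+\eta)(1+\sqrt{2\pi}\,\eta)^2}\ge\frac\pi2(1-8\eta)>\frac\pi2-\varepsilon .$$
The relative gap of $q$ is this ratio minus one. □

Certain infinite families can be added without changing the conclusion. Let $S_\alpha$ consist of all valid polynomials whose Hessian has at most $\alpha n^2$ nonzero entries, or is the sum of a diagonal matrix and a matrix of rank at most $\alpha n$. For large $n$ this includes all products of two valid linear inequalities. It also includes the multilinear forms of all cycle, hypermetric and gap inequalities [7].

COROLLARY 1. *For every $0<\varepsilon\le1/2$ there is $\alpha>0$ such that $\operatorname{gap}(F\cup S_\alpha)>\rho_0-\varepsilon$ whenever $n$ is sufficiently large and $|F|\le\exp(\alpha n^2)$.*

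*Proof.* Let $\eta:=\varepsilon/15$. For valid $g$ put $\mu:=g(0)+\operatorname{tr}G$. Then (6) reads $\mu+\langle G^{\rm off},Y\rangle\ge0$. By Lemma 2 we may take $Y=-E^{\rm off}/4$ for any symmetric $E$ with $\|E\|\le1$. Hence $\|G^{\rm off}\|_*\le4\mu$. If $\mu=0$, the constraint holds whenever $x=0$ and $X$ has unit diagonal. So we may normalize $\mu=1$.

We cover the resulting matrices $G^{\rm off}$, $g\in S_\alpha$, by sets of nuclear diameter at most $\eta/K$.

In the sparse case there are $\exp(O(\alpha\ln(1/\alpha))n^2)$ supports, and each needs at most $(O(K/\eta))^{\alpha n^2}$ sets.

In the other case, $G^{\rm off}+D$ has rank at most $j:=\lfloor\alpha n\rfloor$ for some diagonal $D$. Weyl's inequality for singular values gives $s_{i+j}(D)\le s_i(G^{\rm off})$. Setting the $j$ entries of $D$ of largest modulus to zero therefore turns $G^{\rm off}+D$ into a matrix of rank at most $2j$ and nuclear norm at most $8$. So $G^{\rm off}=(UV^T)^{\rm off}$ with $U,V\in\mathbb R^{n\times2j}$ of Frobenius norm at most $\sqrt8$. This parametrization is Lipschitz from the Frobenius norm to the nuclear norm, with an absolute constant. Hence $(O(K/\eta))^{4\alpha n^2}$ sets suffice.

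Add to $F$ one normalized member of $S_\alpha$ from each covering set that contains one. For small $\alpha$ the enlarged family has at most $\exp(\gamma n^2/2)$ members. Choose an outcome for it as in the proof of Theorem 2. Since $\|W^{\rm off}\|\le K$, every normalized $g\in S_\alpha$ satisfies
$$\langle G^{\rm off},W^{\rm off}\rangle/(1+\eta)\ge-1-\eta .$$
Thus $X':=I+W^{\rm off}/(1+\eta)^2$ satisfies all constraints in $S_\alpha$. It satisfies those in $F$ too, being a convex combination of $X$ and $I$. The computation in Theorem 2, with $X'$ in place of $X$, gives a ratio of at least $\frac\pi2(1-9\eta)>\frac\pi2-\varepsilon$. □

Theorem 1 also applies to indefinite random objectives.

COROLLARY 2. *Let $A$ be drawn from the Gaussian orthogonal ensemble with off-diagonal variance $1/n$. Let $F_n\supset F_0$ be deterministic families of valid polynomials with $\ln|F_n|=o(n^2)$. Then $\Psi_{F_n}(x^TAx)/n\to-2$ in probability.*

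*Proof.* Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $A$. In probability, $\lambda_1\to-2$ and $\lambda_n\to2$. Giving each member of $F_0$ the multiplier $-\lambda_1$ shows that $\Psi_{F_n}\ge n\lambda_1$ when $\lambda_1\le0$.

Fix $\eta$. Both $A$ and $W$ are orthogonally invariant. We can therefore couple them so that the range of $W$ is spanned by eigenvectors of $A$ for $\lambda_1,\dots,\lambda_r$. With probability tending to one, $\mathcal G$ holds and $Z$ is feasible for $F_n$. Then $X-W/(1+\eta)$ is positive semidefinite with trace at most $2\eta n$, and $\operatorname{tr}X=n$. Hence
$$\Psi_{F_n}\le\langle A,X\rangle\le n\lambda_r+2\eta n(\lambda_n-\lambda_1).$$
Here $\lambda_r$ tends to the $\eta^2$-quantile of the semicircle law on $[-2,2]$. Now let $\eta\to0$. □

For comparison, the Parisi formula [19] gives a true minimum of about $-1.526\,n$. The value $-2$ for the semidefinite relaxation without further constraints is due to Montanari and Sen [14].

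## 5. Upper Bounds

### 5.1. CONSTRAINTS ON SUBSETS OF THE VARIABLES

Put $N:=n+1$. The letters $k$ and $Z$ no longer refer to the objects of Section 4.

LEMMA 6. *Let $1\le k\le N$ and $0<\theta\le1/2$. There is a family $F_{k,\theta}\supset F_0$ of at most $n+\binom Nk(3/\theta)^{k^2/2}$ valid polynomials such that every $Z$ feasible for it satisfies*
$$\langle Q_U,I+Z^{\rm off}\rangle\le(1+3\theta)\,\nu(Q_U)\qquad\text{for all }Q\succeq0\text{ and }|U|\le k.\tag{7}$$
*In particular, $\operatorname{gap}(F_{N,\theta})\le3\theta$.*

*Proof.* For each $U$ with $|U|=k$, consider the symmetric matrices $P$ with zero diagonal that are supported on $U\times U$. Give them the norm $\|P\|_\square:=\max\{\nu(P),\nu(-P)\}$. For each $P'$ in a $\theta$-net of the unit ball, include the polynomial $\nu(P')-z^TP'z$ with $z=(1,x)$. It is multilinear and nonnegative at the vertices of $B$, hence valid.

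Let $Z$ be feasible, and let $L$ be the maximum of $\langle P,Z\rangle$ over the unit ball. Then $L\le1+\theta L$, so $L\le2$. Comparing $P$ with a nearest net point and rescaling, we get
$$\langle P,Z\rangle\le\nu(P)+3\theta\|P\|_\square .$$
For $P=Q_U^{\rm off}$ we have $\nu(P)=\nu(Q_U)-\operatorname{tr}Q_U$ and $\|P\|_\square\le\nu(Q_U)$, which gives (7). A smaller set $U$ is handled inside any superset of size $k$. The last claim follows from Lemma 1. □

### 5.2. IMPROVING THE CONSTANT $\pi/2$

We now show that subsets of any fixed positive density already improve the worst case. We round a Gaussian vector only in the coordinates that are not close to zero, and optimize over the remaining ones. The first step of the proof is related to the fact that solutions of low rank can be rounded with a ratio better than $2/\pi$ [4].

THEOREM 3. *Let $0<t\le1/2$, $k:=\lceil2tN\rceil$ and $\theta:=t^2/72$. Then*
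$$\operatorname{gap}(F_{k,\theta})\le\rho_0-10^{-7}t^{13}.$$

*Proof.* Put $\varepsilon:=10^{-7}t^{13}$. Suppose that the assertion fails. By Lemma 1 there are a correlation matrix $Z$ satisfying (7) and a matrix $Q\succeq0$ with $\nu(Q)=1$ and $\langle Q,Z\rangle>\pi/2-\varepsilon$.

By (3) and semidefinite duality there is $D=\operatorname{diag}(d)\succeq Q$ with $\operatorname{tr}D=\pi/2$. Put $R:=D-Q$. Then $0\preceq R\preceq D$ and, using (3) again,
$$\langle R,Z\rangle\le\varepsilon,\qquad\langle Q,Z^{\circ3}\rangle\le6\varepsilon.$$

*Step 1: most entries of $Z$ are small.* We claim that
$$\omega:=\sum_{i,j}d_id_jZ_{ij}^2\le19\varepsilon.\tag{8}$$
Write $Z_{ij}=v_i^Tv_j$. The vector $T:=\omega^{-1/2}\sum_jd_j\,v_j\otimes v_j$ has norm one. Let $A$ be the diagonal matrix with entries $A_{ii}:=\langle v_i\otimes v_i,T\rangle\in[0,1]$. Then $\operatorname{tr}(DAZ)=\sqrt\omega$.

Projection onto $T$ gives $Z^{\circ2}\succeq(A_{ii}A_{jj})_{i,j}$, and hence $Z^{\circ3}\succeq AZA$. For $P\succeq0$ the Cauchy–Schwarz inequality gives
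$$\operatorname{tr}(PAZ)\le\langle P,AZA\rangle^{1/2}\langle P,Z\rangle^{1/2}.$$
We apply this to $P=Q$ and to $P=R$, noting that $\langle Q,Z\rangle$ and $\langle R,AZA\rangle$ are at most $\pi/2$. The result is $\sqrt\omega\le(\sqrt6+1)\sqrt{\pi\varepsilon/2}$, which proves (8).

*Step 2: indices of small weight can be dropped.* Put $\zeta:=t^4/100$ and $H:=\{i:d_i\ge\zeta/N\}$. The complement $H^c$ satisfies $\operatorname{tr}D_{H^c}\le\zeta$. Since $R\circ Z\succeq0$,
$$\langle R_H,Z\rangle\le2\langle R,Z\rangle+2\langle R_{H^c},Z\rangle\le2\varepsilon+2\zeta.$$
Consequently
$$\langle Q_H,Z\rangle\ge\tfrac\pi2-3\zeta-2\varepsilon\ge\tfrac\pi2(1-0.02\,t^4).\tag{9}$$

*Step 3: rounding.* Let $\xi\sim N(0,Z)$ and $U:=\{i\in H:|\xi_i|\le t\}$. Let $s_i:=\operatorname{sign}\xi_i$ for $i\in H\setminus U$, and $s_i:=0$ otherwise. Put
$$a:=\mathbb E\big[|\xi_i|\,\mathbf 1_{|\xi_i|>t}\big]=\sqrt{2/\pi}\,e^{-t^2/2},\qquad b:=\mathbb P(|\xi_i|\le t).$$
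Then $\sqrt{2/\pi}\,(t-t^3/6)\le b\le t$.

The indicator function of $[-t,t]$ is even. Its Hermite expansion therefore shows that the events $|\xi_i|\le t$ and $|\xi_j|\le t$ have covariance at most $bZ_{ij}^2$. Thus $\operatorname{Var}|U|\le tN^2\omega/\zeta^2$, while $\mathbb E|U|\le tN$. By Chebyshev's inequality and (8),
$$\frac\pi2\,\mathbb P(|U|>k)\le\frac{30\,\varepsilon}{t\zeta^2}=0.03\,t^4.\tag{10}$$

Let $y$ be a sign vector on $U$ attaining $\nu(Q_U)$, extended by zeros. Both $s+y$ and $s-y$ lie in $[-1,1]^N$, where the convex function $z^TQz$ is at most one. Averaging the two values gives
$$1\ge s^TQs+\nu(Q_U).$$
If $|U|\le k$, then $\nu(Q_U)\ge(1-3\theta)\langle Q_U,Z\rangle$ by (7). In every case $\langle Q_U,Z\rangle\le\pi/2$. Taking expectations and using (10), we obtain
$$1\ge\mathbb E\,s^TQs+(1-3\theta)\,\mathbb E\langle Q_U,Z\rangle-0.03\,t^4.\tag{11}$$

For $i\in H$ the variable $s_i-a\xi_i$ is uncorrelated with every $\xi_j$. Hence $\mathbb Ess^T\succeq a^2Z_H$. Also $\langle Q_U,Z\rangle=\mathbf 1_U^T(Q\circ Z)\mathbf 1_U$ is a convex function of $\mathbf 1_U$, so its expectation is at least $b^2\langle Q_H,Z\rangle$. Finally,
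$$\frac\pi2\big(a^2+(1-3\theta)b^2\big)\ge\Big(1-t^2+\frac{t^4}2-\frac{t^6}6\Big)+\Big(t^2-\frac{t^4}3-3\theta t^2\Big)\ge1+\frac{t^4}{12}.$$
Inserting these estimates and (9) into (11) gives
$$1\ge(1+t^4/12)(1-0.02\,t^4)-0.03\,t^4>1,$$
a contradiction. □

COROLLARY 3.

*(i) The bounds (1) hold.*

*(ii) For every fixed $0<\rho<\rho_0$ we have $\ln m(n,\rho)=\Theta(n^2)$.*

*(iii) Let $m_n\ge n$. Then $\inf\{\operatorname{gap}(F):|F|\le m_n\}$ tends to $\rho_0$ if and only if $\ln m_n=o(n^2)$.*

*Proof.* The lower bounds in (i) and (ii) follow from Theorem 2. The family $F_{N,\rho/3}$ gives the upper bound in (ii).

For the upper bound in (i), put $t:=(10^7\varepsilon)^{1/13}$. If $t\le1/2$, use the family of Theorem 3. For large $n$ the logarithm of its size is at most $3t^2\ln(216/t^2)\,n^2\le C\varepsilon^{1/7}n^2$. If $t>1/2$, then $\varepsilon$ exceeds an absolute constant, and (ii) with $\rho=\rho_0-1/2$ suffices.

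Statement (iii) follows from (i) and Proposition 1. □

## 6. Conclusion

For concave objectives, and among families that are fixed in advance, the extended box-constrained program of [16] is optimal in two senses. Its worst-case guarantee cannot be reached with fewer quadratic constraints. It also cannot be improved by a constant with $\exp(o(n^2))$ of them. Theorems 1 and 2 use validity only at the vertices of $B$, so they apply to quadratic programs in $\pm1$ variables as well.

The results do not restrict branching, additional variables, or dense constraints of high rank that are computed from the objective. Two questions remain open.

1. What is the correct dependence on $\varepsilon$ in (1)? We have not optimized the exponents $9$ and $1/7$.
2. Theorem 2 also bounds the worst case over all indefinite objectives from below. Can $\exp(o(n^2))$ constraints achieve the relative gap $\pi/2-1+o(1)$ for this larger class?
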